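# Compressive Sensing of Sparse Tensors at the Dimension-Counting Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multidimensional signals are often acquired by applying one small measurement matrix to each mode. Friedland, Li and Schonfeld proved that an $s$-sparse tensor of order $d$ can be recovered efficiently from about $s^d\prod_i\ln(N_i/s)$ such measurements. A dimension count gives a much weaker necessary condition: no slice of the tensor may have more nonzero entries than the product of the numbers of rows in its free modes. We prove that this condition is also sufficient, up to a factor $6d$ in each mode and with no logarithmic factor. The matrices are explicit, they serve all such tensors simultaneously, and for fixed $d$ the decoder runs in polynomial time. We then determine the sharp number of measurements for supports that are not concentrated in proper slices. Uniqueness requires exactly $2s$ measurements for matrices, and $(2+o(1))s$ for tensors of any fixed order. An individual tensor can be recovered in polynomial time from $(1+\varepsilon)s$ random measurements. All results concern noiseless data and exact arithmetic.

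## I. Introduction

Compressive sensing reconstructs a sparse signal from few linear measurements. For an $s$-sparse vector of length $N$, $\ell_1$-minimization succeeds with $O(s\ln(N/s))$ measurements. In the absence of noise, Prony's method needs only $2s$, which is the minimum [1]. When the signal is an image, a video or a sensor array, the measurements are often taken mode by mode, so that the sensing matrix is a Kronecker product [2]. This paper asks how many measurements that constraint costs.

For matrices, Dasarathy, Shah, Bhaskar and Nowak [3] showed that the cost is small if the nonzero entries are spread out. A fixed $p\times p$ matrix with at most $k$ nonzero entries per row and column is recovered with high probability from a two-sided sketch of side $O(\sqrt{kp}\log p)$. They left the correct scaling for rectangular matrices, and the case of tensors, to future work.

For tensors, Friedland, Li and Schonfeld [4] introduced generalized tensor compressive sensing (GTCS). Their main theorem recovers every $s$-sparse tensor when each factor has the null space property of order $s$. The number of measurements is then of order $s^d$ times $d$ logarithms. Later work reduced the power of $s$ for hierarchically sparse signals [5], [6]. These guarantees retain the logarithms, and they require the support to occupy few indices of the first mode.

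Algebraic methods cover two extreme cases. The multivariate Prony method handles every support with $O(s^d)$ samples on a grid [7]. For randomly drawn frequencies, no two of which share a coordinate, $O(s)$ samples give uniqueness [8]. The support of a sparse tensor usually lies between these cases, because its points share many coordinates. Even for $d=2$ and a known support, deciding whether generic matrices determine the entries is dual to bipartite rigidity [9]. Combinatorial answers are given in [9] for special cases, including factors with at most three rows and supports with at most one point per column.

We improve the theorem of [4] in three steps. Let $m_i$ be the number of rows in mode $i$, and let $m=m_1\cdots m_d$.

1. If *any* matrices with $m_i$ rows determine the tensors with a given *known* support, then our explicit matrices with $6dm_i$ rows recover those tensors efficiently *without* knowledge of the support (Theorem III.1). The same theorem covers all $s$-sparse tensors when $m_i\ge 2s$.
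2. For matrices whose rows and columns are not too full, $m\ge 2s$ suffices for uniqueness (Theorem III.2). The Kronecker structure then costs nothing.
3. For tensors of any fixed order whose proper slices are not too full, $(2+\varepsilon)s$ measurements give uniqueness. Moreover, $(1+\varepsilon)s$ random measurements allow polynomial-time recovery of each tensor (Theorem III.3). Both constants are optimal.

Section II fixes notation and proves the lower bounds. Section III contains the recovery theorems and their proofs. Section IV compares measurement counts, and Section V concludes.

## II. Background

We write $[n]=\{1,\dots,n\}$ and $\Omega=[N_1]\times\dots\times[N_d]$, where $d\ge2$ and $N_i\ge2$. Put $N=|\Omega|$. For $I\subseteq[d]$ put $m_I=\prod_{i\in I}m_i$, and likewise for other quantities given mode by mode. Vectors are bold, matrices are capitals, and tensors are calligraphic.

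### A. Multilinear algebra

**Mode-wise measurement.** Let $U_i\in\mathbb R^{m_i\times N_i}$ have columns $\mathbf u_{i,j}$. The measurement of $\mathcal X=[x_\alpha]_{\alpha\in\Omega}$ is
$$
\mathcal Y=\mathcal X\times_1U_1\cdots\times_dU_d=\sum_{\alpha\in\Omega}x_\alpha\,\mathbf u_{1,\alpha_1}\circ\dots\circ\mathbf u_{d,\alpha_d},\tag{1}
$$
where $\circ$ is the outer product. For $S\subseteq\Omega$, the space of tensors vanishing outside $S$ is denoted by $\mathbb R^S$.

**Slices.** An *$I$-slice* is a subset of $\Omega$ obtained by fixing all coordinates outside $I$. Let $s_I(S)$ be the largest number of points of $S$ in one $I$-slice. Thus $s_{\{i\}}(S)$ is the sparsity of the mode-$i$ fibers, $s_{[d]}(S)=|S|$, and $s_\emptyset(S)=1$ for nonempty $S$.

**Matchings.** A subset of $\Omega$ is a *matching* if any two of its points differ in every coordinate.

### B. Compressive sensing

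A matrix has the null space property $\mathrm{NSP}_s$ if $\|\mathbf w_T\|_1<\|\mathbf w_{T^c}\|_1$ for every nonzero kernel vector $\mathbf w$ and every index set $T$ with $|T|\le s$. Theorems III.2 and III.4 of [4] recover an $s$-sparse $\mathcal X$ from (1) if every $U_i$ has $\mathrm{NSP}_s$. With Gaussian or Bernoulli factors, the resulting count is
$$
m\ge(2cs)^d\prod_{i=1}^d\ln\frac{N_i}{s}\tag{2}
$$
for an absolute constant $c$. The following elementary bounds apply to all matrices and all decoders.

**Proposition II.1.** Let $S,S'\subseteq\Omega$.

(a) If (1) is injective on $\mathbb R^S$, then
$$
s_I(S)\le m_I\qquad\text{for all }I\subseteq[d].\tag{3}
$$

(b) If one decoder recovers all tensors in $\mathbb R^S\cup\mathbb R^{S'}$, then $S\cup S'$ satisfies (3). In particular, $m\ge2s$ if $S$ and $S'$ are disjoint sets of size $s$.

(c) If (3) fails, then for any random choice of matrices and measurable decoder, almost every tensor in $\mathbb R^S$ is recovered with probability zero.

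*Proof:* If $\mathcal X$ is supported in one $I$-slice, the factors of (1) in the modes outside $I$ are the same in every term. Hence $\mathcal Y$ lies in a fixed space of dimension at most $m_I$, which gives (a).

Every element of $\mathbb R^{S\cup S'}$ is the difference of an element of $\mathbb R^S$ and an element of $\mathbb R^{S'}$. So (b) follows from (a).

In (c), each choice of matrices has a nonzero kernel element in $\mathbb R^S$. The set of recovered tensors meets each line parallel to that element at most once, so it has measure zero. Fubini's theorem completes the proof. ∎

Suppose that $N_i\ge2s$. Applying (b) within a fiber shows that recovery of *all* $s$-sparse tensors forces $m_i\ge2s$. A reduction of the power $s^d$ in (2) must therefore take the slices into account.

## III. Recovery at the Dimension-Counting Limit

### A. Explicit matrices with pencil recovery

For a matrix, (3) says that there are at most $m_1$ nonzero entries per column, $m_2$ per row, and $m_1m_2$ in all. We recover every matrix that meets the bounds $m_1/12$, $m_2/12$ and $m_1m_2/144$. The construction is the same for every order, so we give it for tensors.

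We use Vandermonde matrices whose nodes, reduced modulo different primes, run through a family of hash functions. Assume $m_i\ge2$, and set
$$
n_i=\lfloor m_i/2\rfloor,\qquad K_i=\lfloor(m_i+2)/4\rfloor,\qquad \ell_i=\lceil\log_2N_i\rceil .
$$
Then $2K_i-1\le n_i$ and $K_i\ge(m_i-1)/4$.

Choose a prime $q_i\in[32K_i\ell_i,\,64K_i\ell_i]$. For $j\in[N_i]$, let $f_j\in\mathbb F_{q_i}[z]$ be the polynomial whose coefficients are the binary digits of $j-1$. Following Carter and Wegman [10], consider the maps
$$
h_i(j)=\big((uf_j(z)+v)\bmod q_i\big)\bmod K_i,\qquad u,v,z\in\mathbb F_{q_i},\ u\ne0 .
$$
Let $(u,v,z)$ be uniform and let $j\neq j'$. Then $f_j(z)=f_{j'}(z)$ with probability at most $\ell_i/q_i$. For any other $z$, the two values modulo $q_i$ form a uniform pair of distinct residues. They agree modulo $K_i$ with probability at most $(\lceil q_i/K_i\rceil-1)/(q_i-1)\le1/K_i$. Hence
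$$
\Pr[h_i(j)=h_i(j')]\le\theta_i:=\min\Big\{1,\frac{33}{32K_i}\Big\}.\tag{4}
$$

A *seed* $\omega$ is a choice of $(u,v,z)$ in every mode. Write $h_{i,\omega}$ for the resulting maps, and put $h_\omega(\alpha)=(h_{i,\omega}(\alpha_i))_{i\in[d]}$. Assign to the seeds distinct primes $p_\omega$, using the smallest primes above $\max_iK_i$, and let $P$ be their product. By the Chinese remainder theorem there is a unique integer $t_{i,j}\in[jP,(j+1)P)$ such that
$$
t_{i,j}\equiv h_{i,\omega}(j)\pmod{p_\omega}\qquad\text{for every }\omega .
$$
Define
$$
U_i=\big[t_{i,j}^{\,a}\big]_{0\le a<m_i,\ j\in[N_i]} .\tag{5}
$$
There are at most $\prod_i(64K_i\ell_i)^3$ seeds. For fixed $d$, each entry of $U_i$ can therefore be computed with a number of bit operations polynomial in $m$ and $\log N$.

With $t_\alpha^a=\prod_it_{i,\alpha_i}^{a_i}$, the entries of $\mathcal Y$ are $y_a=\sum_\alpha x_\alpha t_\alpha^a$ for $0\le a_i<m_i$.

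**Theorem III.1.** Let $U_1,\dots,U_d$ be given by (5). Let $\mathcal X$ have support $S$ of size $s$, and suppose that at least one of the following holds:

- (i) $s_I(S)\le m_I/(6d)^{|I|}$ for every nonempty $I\subseteq[d]$;
- (ii) $\sum_{I\ne\emptyset}5^{|I|}s_I(S)/m_I<1$;
- (iii) $m_i\ge2s$ for every $i$.

Then the following procedure returns $\mathcal X$ from $\mathcal Y$.

1. Form $H_0=[y_{a+b}]$ and $H_i=[y_{a+b+e_i}]$ for $i\in[d]$. Here $0\le a_l,b_l<n_l$ for all $l$, and $e_i$ is the $i$th unit multi-index. If $H_0=0$, return $0$. Otherwise let $J$ index a maximal independent set of rows of $H_0$.
2. For each mode $i$, in parallel, compute $M_i=H_i[J,J]\,H_0[J,J]^{-1}$ and find the nodes $t_{i,j}$ that are its eigenvalues.
3. Find $S$ as the set of $\alpha$ with $\bigcap_i\ker(M_i-t_{i,\alpha_i}\mathrm{Id})\ne\{0\}$.
4. Solve (1) for the entries on $S$.

The procedure takes $O(dm^3+d^2s^5+s^3\log N)$ arithmetic operations and comparisons.

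The procedure is a matrix pencil form of the multivariate Prony method. Case (iii), and the reduction of recovery to the rank of a Vandermonde matrix, are known [7], [11]. What is new is that this matrix has full column rank for every support satisfying (i) or (ii). The proof uses two older ideas. Step 1 is the random binning count of Slepian–Wolf coding [12], whose rate conditions have the form (3); see [13] for a version with universal encoders. Step 2 is the rank inequality behind Cayley–Bacharach theorems [14].

*Proof:* Assume $S\ne\emptyset$. For $T\subseteq S$, let $V_K(T)=[t_\alpha^a]$ have rows indexed by $0\le a_i<K_i$ and columns indexed by $\alpha\in T$. Define $V_n(T)$ in the same way with $n_i$ in place of $K_i$.

*Step 1: Under (i) or (ii), $\operatorname{rank}V_K(T)>|T|/2$ for every nonempty $T\subseteq S$.*

Modulo $p_\omega$, column $\alpha$ of $V_K(T)$ is column $h_\omega(\alpha)$ of the Kronecker product of the square Vandermonde matrices with nodes $0,\dots,K_i-1$. That product is invertible modulo $p_\omega$. Reduction modulo a prime cannot increase the rank of an integer matrix. Hence
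$$
\operatorname{rank}V_K(T)\ge|h_\omega(T)|\ge|T|^2/C_\omega,\tag{6}
$$
where $C_\omega$ counts the pairs $(\alpha,\beta)\in T^2$ with $h_\omega(\alpha)=h_\omega(\beta)$. The second inequality is Cauchy–Schwarz.

For a uniform seed the modes are independent, so (4) gives
$$
\mathbb E\,C_\omega\le\sum_{\alpha,\beta\in T}\prod_{i=1}^d\big(\theta_i+(1-\theta_i)\mathbf 1[\alpha_i=\beta_i]\big)\le\kappa|T|,
$$
where
$$
\kappa=\sum_{I\subseteq[d]}s_I(S)\prod_{i\in I}\theta_i\prod_{i\notin I}(1-\theta_i).
$$

Under (i), put $k_i=m_i/(6d)\ge1$. Then $K_i\ge\frac{3d}2(k_i-1)$, and
$$
\kappa\le\prod_i\big(1+\theta_i(k_i-1)\big)\le\Big(1+\frac{11}{16d}\Big)^d\le e^{11/16}<2 .
$$
Under (ii), every $m_i\ge6$. Thus $K_i\ge5m_i/24$ and $\theta_i\le5/m_i$, which again gives $\kappa<2$. In either case some seed has $C_\omega<2|T|$, and (6) proves the claim.

*Step 2: The matrix $V=V_n(S)$ has rank $s$.*

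Assume (i) or (ii), and suppose that $V\mathbf w=0$ for a vector $\mathbf w$ with nonempty support $T$. Put $D_w=\operatorname{diag}(w_\alpha)_{\alpha\in T}$. The $(a,b)$ entry of $V_K(T)D_wV_K(T)^\top$ is $\sum_\alpha w_\alpha t_\alpha^{a+b}$. It vanishes because $a_i+b_i\le2K_i-2<n_i$. Since $D_w$ is invertible, Sylvester's rank inequality gives $2\operatorname{rank}V_K(T)\le|T|$. This contradicts Step 1.

Under (iii), $S$ uses at most $s\le n_i$ nodes in mode $i$. Products of univariate Lagrange polynomials then provide a left inverse of $V$.

*Step 3: Correctness and cost.*

Put $D=\operatorname{diag}(x_\alpha)_{\alpha\in S}$ and $T_i=\operatorname{diag}(t_{i,\alpha_i})_{\alpha\in S}$. Then
$$
H_0=VDV^\top,\qquad H_i=VT_iDV^\top .
$$
As $DV^\top$ has full row rank, the rows of $H_0$ satisfy the same linear relations as those of $V$. So $|J|=s$, the row submatrix $V_J$ is invertible, and
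$$
M_i=V_JT_iV_J^{-1}.
$$
The joint eigenvalues of $M_1,\dots,M_d$ are therefore the tuples $(t_{i,\alpha_i})_i$ with $\alpha\in S$. The nodes in each mode are distinct, so the procedure finds $S$. The final system has a unique solution by Step 2.

Computing $J$, the $M_i$, their characteristic polynomials and the final solution costs $O(dm^3+ds^4)$ operations. The eigenvalues of $M_i$ are located by bisection over $j$, evaluating a Sturm sequence at the points $jP-\frac12$. This costs $O(s^3\log N_i)$.

The joint eigenvalues are built one coordinate at a time, discarding a prefix as soon as the intersection of its kernels is zero. At each of the $d$ stages there are at most $s$ prefixes with at most $s$ extensions each, and each test costs $O(ds^3)$. ∎

Condition (i) is the necessary condition (3) with each $m_i$ divided by $6d$. Thus, for an arbitrary family of supports, the inequalities (3) determine the feasible sizes $(m_1,\dots,m_d)$ up to that factor. No relation among the numbers $s_I(S)$ is assumed, and the $N_i$ do not enter. When the term $I=[d]$ dominates in (ii), about $5^ds$ measurements suffice.

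### B. The sharp number of measurements

We now remove the constant factor for supports that are spread out, first for matrices and then for tensors. "Almost all" refers to Lebesgue measure. Such statements hold with probability one for the Gaussian matrices used in [4].

We use the following observation twice. Injectivity of (1) on the tensors supported in $S$ means that some $|S|\times|S|$ minor is nonzero. This minor is an integer polynomial in the entries of the $U_i$. So one successful choice of real or complex matrices, which may depend on $S$, shows that almost all real choices succeed for $S$. There are only finitely many sets $S$.

**Theorem III.2.** Let $k_1,k_2$ be positive integers with $m_i\ge6k_i$. For almost all $(U_1,U_2)$, the map $X\mapsto U_1XU_2^\top$ is injective on $\mathbb R^S$ for every $S$ with at most $k_1$ points per column, at most $k_2$ points per row, and $|S|\le m_1m_2$.

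Consequently, suppose that
$$
m_1\ge12k_1,\qquad m_2\ge12k_2,\qquad m_1m_2\ge2s .
$$
Then almost all $(U_1,U_2)$ give distinct measurements to all $s$-sparse matrices with $k_1$-sparse columns and $k_2$-sparse rows.

*Proof:* The second statement follows by applying the first to the difference of two matrices. For the first, fix $S$ and work over $\mathbb C$. By transposition we may assume $m_1\le m_2$.

We use the standard dimension count for constructible sets. If an algebraic family of subvarieties of $\mathbb C^n$ has a parameter set of dimension at most $p$, and each member has codimension greater than $p$, then their union lies in a proper subvariety.

*Step 1: Choice of $U_1$.* For generic $U_1$, every set of at most $m_1$ columns is independent. We claim that generic $U_1$ also has the following property.

> (P) Let $1\le a<m_1$ and $c=m_1-a$. If $E\subseteq\mathbb C^{N_1}$ is spanned by vectors with at most $c/2+1$ nonzero entries, and $\dim U_1E\le a$, then $\dim E\le2a$.

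A violation supplies $2a+1$ independent vectors of that sparsity whose images have rank at most $a$. Up to scaling of each vector, such tuples form a set of dimension at most $(2a+1)c/2$. For a fixed tuple, the linear map sending $U_1$ to the $m_1\times(2a+1)$ matrix of images is onto. The matrices of rank at most $a$ have codimension $c(a+1)>(2a+1)c/2$. This proves the claim. Fix such a $U_1$.

*Step 2: Matrices with a prescribed column space.* Let $\Lambda\subset\mathbb C^{m_1}$ be a subspace of dimension $a$, where $1\le a<m_1$. Put $c=m_1-a$ and $\tau=\min\{1,c/(2k_1)\}$. Let $S_j\subseteq[N_1]$ be the $j$th column of $S$, and define
$$
E_j=\{\mathbf w\in\mathbb C^{S_j}:U_1\mathbf w\in\Lambda\},\qquad r_j=|S_j|-\dim E_j .
$$
We show that
$$
\sum_j\dim E_j\le(1-\tau)m_1m_2+2\tau ak_2 .\tag{7}
$$

Call $j$ *light* if $r_j\le c/2$. Each vector of a reduced echelon basis of $E_j$ has at most $r_j+1$ nonzero entries. By (P), the sum $E$ of the spaces $E_j$ over light $j$ has dimension at most $2a$. Choose a set $R$ of $\dim E$ coordinates such that restriction to $R$ is injective on $E$. Then $\dim E_j\le|S_j\cap R|$ for light $j$, and so
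$$
L:=\sum_{j\text{ light}}\dim E_j\le|R|\,k_2\le2ak_2 .
$$

For the other columns, $r_j>c/2\ge\tau|S_j|$, so $\dim E_j\le(1-\tau)|S_j|$. These columns contain at most $m_1m_2-L$ points of $S$. The left side of (7) is thus at most $L+(1-\tau)(m_1m_2-L)$, which proves (7).

*Step 3: Stratification by rank.* Let $\Sigma_a=\{W\in\mathbb C^S:\operatorname{rank}U_1W=a\}$. We have $\Sigma_0=\{0\}$, because $k_1\le m_1$. We claim that
$$
\dim\Sigma_a\le am_2\qquad(1\le a\le m_1).\tag{8}
$$
For $a=m_1$ this follows from $|S|\le m_1m_2$.

For $a<m_1$, map $W\in\Sigma_a$ to the column space $\Lambda$ of $U_1W$. The image lies in a Grassmannian of dimension $ac$. It also has dimension at most $ak_1$, since $\Lambda$ is spanned by the images of $a$ vectors that are $k_1$-sparse. Its dimension is therefore at most $a\min\{c,k_1\}\le2\tau ak_1$. The dimensions of the fibers are bounded by (7). Since $k_1+k_2\le m_2/3$,
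$$
\dim\Sigma_a\le(1-\tau)m_1m_2+\tfrac23\tau am_2 .
$$
If $\tau=1$, this gives (8). If $\tau<1$, then $c=2\tau k_1\le\tau m_1/3$, and the right side is at most $(1-\tau/3)m_1m_2\le(m_1-c)m_2=am_2$.

*Step 4: Choice of $U_2$.* For $W\in\Sigma_a$ with $a\ge1$, the equation $U_1WU_2^\top=0$ defines a subspace of codimension $am_2$ in the space of matrices $U_2$. It is unchanged by scaling $W$. By (8), these subspaces are parametrized by a set of dimension at most $am_2-1$. A generic $U_2$ lies in none of them. ∎

Inequality (7) is of the kind that defines a subspace design. A connection between subspace designs and tensor codes is developed in [15].

For tensors of higher order we obtain the same threshold asymptotically. Call $S$ *$(\varepsilon,\eta)$-admissible* if
$$
|S|\le(1-\varepsilon)m\qquad\text{and}\qquad s_I(S)\le\eta\,m_I\quad\text{for }\emptyset\ne I\subsetneq[d].
$$

**Theorem III.3.** For every $d\ge2$ and $0<\varepsilon<1$ there is $\eta=\eta(d,\varepsilon)>0$ such that the following hold for all $m_i$ and $N_i$.

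(a) There are random matrices $U_1,\dots,U_d$, whose distribution depends only on $\varepsilon$ and the sizes, and a decoder that recovers each fixed tensor with $(\varepsilon,\eta)$-admissible support with probability at least $1-\varepsilon$. For fixed $d$ and $\varepsilon$, its number of operations is polynomial in $m$ and $N$.

(b) For almost all $U_1,\dots,U_d$, the map (1) is injective on $\mathbb R^S$ for every $(\varepsilon,\eta)$-admissible $S$. In particular, it gives distinct measurements to all tensors whose supports satisfy $2|S|\le(1-\varepsilon)m$ and $2s_I(S)\le\eta m_I$ for $\emptyset\ne I\subsetneq[d]$.

The proof adapts a familiar scheme from sparse recovery [16] to Kronecker products. We hash the entries into cells, decode most cells, and recover the remainder from a smaller sketch.

*Proof:* Put $\gamma=\varepsilon/(8d)$ and $\lambda=(\gamma/(6d))^d$. Choose an integer $r\ge d+1$ with $r^d\ge16/(\varepsilon^3\lambda)$, and set
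$$
\eta=\frac{\varepsilon\lambda}{2^{d+3}r^{2d}} .
$$
Let $S\neq\emptyset$ be admissible, and let $\mathcal X$ have support $S$. Then $m_i\ge1/\eta\ge r/\gamma$.

Put $b_i=\lfloor(1-\gamma)m_i/r\rfloor$ and $b=b_1\cdots b_d$. We have $rb_i\ge(1-2\gamma)m_i$, so $r^{|I|}b_I\ge(1-\varepsilon/4)m_I$ for all $I$. It follows that
$$
\mu:=\frac{|S|}b\le\Big(1-\frac{3\varepsilon}4\Big)r^d,\qquad
\sigma:=\sum_{\emptyset\ne I\subsetneq[d]}\frac{s_I(S)}{b_I}\le2^{d+1}\eta r^d=\frac{\varepsilon\lambda}{4r^d}.\tag{9}
$$

The matrix $U_i$ has two blocks. The upper block consists of $b_i$ groups of $r$ rows. Its column $j$ vanishes outside one uniformly chosen group $g_i(j)$, where it equals a standard Gaussian vector $\mathbf z_{i,j}\in\mathbb R^r$. All these choices are independent. The lower blocks are the matrices (5) with $m_i'=m_i-rb_i\ge\gamma m_i$ rows.

For a *cell* $c\in\prod_i[b_i]$, let $S_c=\{\alpha\in S:g_i(\alpha_i)=c_i\text{ for all }i\}$. The tensor $\mathcal Y$ contains the measurement of $\mathcal X$ by the lower blocks. It also contains, for each cell, the subtensor
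$$
\mathcal Y_c=\sum_{\alpha\in S_c}x_\alpha\mathcal Z_\alpha,\qquad \mathcal Z_\alpha=\mathbf z_{1,\alpha_1}\circ\dots\circ\mathbf z_{d,\alpha_d}.
$$
Call a matching *small* if it has fewer than $r^d$ points. Call a cell $c$ *good* if $S_c$ is a small matching.

*Step 1: Almost surely, the good cells can be recognized and decoded.*

Let $T$ be a small matching and let $\alpha\notin T$. We first show that the tensors $\mathcal Z_\beta$, $\beta\in T\cup\{\alpha\}$, are almost surely linearly independent. At most $d$ points of $T$ share a coordinate with $\alpha$. Together with $\alpha$, they use at most $d+1\le r$ Gaussian vectors in each mode, so their tensors are linearly independent.

Add the remaining points one at a time. Each uses only new Gaussian vectors. Its tensor almost surely avoids any given proper subspace, because rank-one tensors span the whole space. There are at most $r^d$ points in total, so independence is preserved. In particular, every small matching gives linearly independent tensors.

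Now suppose that $S_c\not\subseteq T$, and consider the exterior product
$$
\mathcal Y_c\wedge\bigwedge_{\beta\in T}\mathcal Z_\beta=\sum_{\alpha\in S_c\setminus T}x_\alpha\,\mathcal Z_\alpha\wedge\bigwedge_{\beta\in T}\mathcal Z_\beta .
$$
The terms on the right are nonzero multihomogeneous polynomials in the vectors $\mathbf z_{i,j}$, and their multidegrees are distinct. The sum is therefore almost surely nonzero.

Thus, almost surely, for every cell $c$ and small matching $T$, the tensor $\mathcal Y_c$ lies in the span of $\{\mathcal Z_\beta\}_{\beta\in T}$ exactly when $S_c\subseteq T$. In each cell the decoder tries all small matchings, of which there are at most $(N+1)^{r^d}$. It finds a representation exactly when the cell is good. The nonzero coefficients are then the entries of $\mathcal X$ on $S_c$.

*Step 2: Few points lie in bad cells.*

Fix $\alpha\in S$ and condition on its cell $c$. Let $F$ be the set of points of $S$ that differ from $\alpha$ in every coordinate. A point that differs from $\alpha$ exactly in the modes $I$ lies in $c$ with probability $1/b_I$. Hence $S_c\not\subseteq F\cup\{\alpha\}$ with probability at most $\sigma$.

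Two points of $F$ that differ from each other exactly in the modes $I$ both lie in $c$ with probability $1/(b\,b_I)$. So the expected number of ordered pairs of distinct points of $F\cap S_c$ that share a coordinate is at most $\mu\sigma$. For pairs sharing no coordinate, the two events are independent. Consequently $Q=|F\cap S_c|$ satisfies
$$
\mathbb EQ\le\mu,\qquad \operatorname{Var}Q\le\mu+\mu\sigma\le2r^d .
$$
By (9) and $\varepsilon r^d\ge4$, the event $Q+1\ge r^d$ implies $Q-\mathbb EQ\ge\varepsilon r^d/2$. Chebyshev's inequality and a union bound give
$$
\Pr[c\text{ is bad}]\le\sigma+\mu\sigma+\frac8{\varepsilon^2r^d}\le\varepsilon\lambda .
$$
Let $S^*$ be the set of points of $S$ in bad cells. By Markov's inequality, $|S^*|\le\lambda m$ with probability at least $1-\varepsilon$.

*Step 3: The remaining entries.*

Suppose that $|S^*|\le\lambda m$. Since $\eta\le\lambda$, every nonempty $I$ satisfies
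$$
s_I(S^*)\le\lambda m_I\le m_I'/(6d)^{|I|}.
$$
Subtract the contribution of the good cells from the measurement by the lower blocks. Theorem III.1(i) then recovers the entries on $S^*$. This proves (a).

For (b), fix an outcome in which $|S^*|\le\lambda m$ and every small matching gives linearly independent tensors. An element of $\mathbb R^S$ with zero measurement vanishes on the good cells. It is therefore supported in $S^*$, and Theorem III.1(i) shows that it is zero. Thus one choice of matrices is injective on $\mathbb R^S$, and hence almost all are. The last assertion follows by taking differences. ∎

By Proposition II.1(b), the constant $2$ in Theorems III.2 and III.3(b) cannot be lowered for any class containing two disjoint supports of size $s$. By Proposition II.1(c), the bound $(1-\varepsilon)m$ in Theorem III.3(a) cannot be replaced by any bound that permits $|S|>m$.

### C. Noise and precision

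Like the main theorem of [4], these results concern exact measurements of exactly sparse tensors. We claim no counterpart of the noise estimates stated in [4]. The entries of (5) are large integers, and the decoders use exact arithmetic.

Some loss of stability is unavoidable. Uniform recovery of $k$-sparse vectors by $\ell_1$-minimization needs on the order of $k\ln(N_i/k)$ rows. The same holds for any decoder whose $\ell_1$ error is within a constant factor of the best $k$-term approximation error [1, Chs. 10–11]. Applied to one fiber, this shows that neither type of guarantee can have a measurement count independent of the $N_i$.

## IV. Comparison of Measurement Counts

### A. Sparse matrices

Consider $p\times p$ matrices with at most $k$ nonzero entries in each row and column, where $p\ge72k$. Then $s=kp$. Take $m_1=m_2$.

| Result | Side of the sketch | Guarantee |
|---|---|---|
| GTCS theorems [4] | no compression, since $s\ge p$ | all matrices, efficient |
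| Dasarathy et al. [3] | $O(\sqrt{kp}\log p)$ | each matrix with high probability, efficient and stable |
| Theorem III.1 | $\lceil12\sqrt{kp}\,\rceil$ | all matrices, efficient, explicit factors |
| Theorem III.2 | $\lceil\sqrt{2kp}\,\rceil$ | all matrices, uniqueness |
| Proposition II.1(b) | at least $\lceil\sqrt{2kp}\,\rceil$ | necessary for uniqueness |

The last line uses two disjoint circulant supports. It matches the preceding line exactly.

### B. Sparse tensors

For the class of all $s$-sparse tensors with $N_i\ge2s$, the classical case (iii) gives the optimal count $(2s)^d$. The same construction and decoder do much better when the slices allow it.

A $(k_1,\dots,k_d)$-hierarchical support [5] allows at most $k_i$ values of coordinate $i$ once the earlier coordinates are fixed. It therefore has $s_I(S)\le\prod_{i\in I}k_i$. Theorem III.1 needs $m_i=6dk_i$, whereas the restricted isometry guarantees need $m_i$ of order $k_i\ln(N_i/k_i)$.

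The slice conditions also hold for typical supports. Fix $d$, and draw $s=k^d$ independent uniform points from $[n]^d$, where $k/\log n\to\infty$ and $k/n\to0$. For nonempty $I\ne[d]$, the number of draws in an $I$-slice is binomial with mean at most $k^{|I|}\cdot k/n$. There are at most $(2n)^d$ slices, so Chernoff's inequality gives $s_I(S)=o(k^{|I|})$ with probability tending to one.

For equal $m_i$ and any fixed $\varepsilon>0$, Theorem III.3 therefore recovers such tensors from $(1+\varepsilon)s$ measurements when $n$ is large. The count (2) is at least of order $s^d$, and it gives no compression once $s\ge n$.

## V. Conclusion

For exact recovery from mode-wise measurements, the dimension count on slices is the only obstruction, up to a factor $6d$ per mode. Explicit matrices and a polynomial-time decoder attain this bound. For spread supports, Kronecker measurements have the same uniqueness threshold as unstructured ones, exactly for matrices and asymptotically for tensors of fixed order.

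Three questions remain open here. We do not know whether $6d$ can be replaced by an absolute constant, or whether the exact threshold $2s$ holds for $d\ge3$. Also, Theorems III.2 and III.3(b) establish uniqueness only, and we have no efficient decoder for all tensors at that threshold.
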